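# Γ-MINIMAX AND RESTRICTED-RISK BAYES ESTIMATION OF POISSON MEANS AMONG ALL ESTIMATORS: A THRESHOLD FOR THEIR EQUIVALENCE

Claude

*Autonomous unpublished manuscript*

**Abstract**

For $p\ge2$ Poisson means and the loss $\sum(\theta_i-a_i)^2/\theta_i$, DasGupta and Bose proved that the Γ-minimax rule for an ε-contaminated prior is the restricted-risk Bayes rule, provided both are sought in a special class of minimax estimators. Here that proviso is removed. For an arbitrary subjective prior, the Γ-minimax rule among all estimators equals the restricted-risk Bayes rule among all minimax estimators exactly when ε is at least a threshold $\varepsilon^*$. For $p\ge3$ it is shown that $\varepsilon^*\le\bar\Lambda/(\bar\Lambda+2p-4)$, where $\bar\Lambda$ is the prior mean of $\sum\theta_i$. This gives the correct worst-case order of $1-\varepsilon^*$ for large $\bar\Lambda$, and no weaker moment condition ensures $\varepsilon^*<1$.

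For $p=2$ the two rules differ for every prior and every $\varepsilon<1$. If the prior mean is finite, the maximum risk of the Γ-minimax rule exceeds the minimax value by an amount whose logarithm has exact order $-1/(1-\varepsilon)$.

## 1. Introduction

Suppose $X=(X_1,\dots,X_p)$, $p\ge2$, has independent Poisson coordinates with means $\theta_i>0$, and that $\theta$ is to be estimated with loss

$$L(\theta,a)=\sum_{i=1}^p\frac{(\theta_i-a_i)^2}{\theta_i}.\tag{1.1}$$

Write $Z=\sum X_i$ and $\Lambda=\sum\theta_i$. Let $R(\theta,\delta)$ be the risk of $\delta$, and $r(\pi,\delta)$ its integral against $\pi$. The estimator $X$ is minimax with constant risk $p$. Clevenson and Zidek (1975) improved on it, and Tsui and Press (1982) established the minimaxity of all members of

$$\mathcal D=\Big\{\Big(1-\frac{\phi(Z)}{Z+p-1}\Big)X:\ 0\le\phi\le2(p-1),\ \phi\text{ nondecreasing}\Big\}.\tag{1.2}$$

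A subjective prior $\pi_0$ can guide the choice of an estimator in two ways. A restricted-risk Bayes rule minimizes $r(\pi_0,\delta)$ subject to minimaxity. A Γ-minimax rule minimizes $\sup_{\pi\in\Gamma}r(\pi,\delta)$, where

$$\Gamma=\{(1-\varepsilon)\pi_0+\varepsilon q:\ q\in\mathcal L\},\qquad0<\varepsilon<1.\tag{1.3}$$

Theorem 1 of DasGupta and Bose (1987) says that, for rich enough $\mathcal L$, the two problems have the same solutions *within $\mathcal D$*. Those authors adopt $\mathcal D$ to obtain closed forms, and note that it omits other minimax rules. The restriction also imposes minimaxity on the Γ-minimax rule in advance. We ask whether the equivalence survives when the Γ-minimax rule may be any estimator, and the restricted-risk Bayes rule any minimax estimator.

The general theory of such compromises begins with Hodges and Lehmann (1952). See Berger (1982), Bickel (1983), Marazzi (1985), Kempthorne (1988) and, for recent computations, Koenker and Gu (2026). It shows that a Γ-minimax rule is restricted Bayes for *some* bound on the risk, namely its own maximum risk. It does not say whether that bound comes down to the minimax value at some $\varepsilon<1$.

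This question is related to the existence of proper Bayes minimax rules. For $p\ge3$ such rules have been obtained from specially designed priors; see Ghosh and Parsian (1981) and Stoltenberg and Hjort (2019). For normal means, Strawderman (1972) studies their nonexistence in low dimensions, and Bhagwat, Strawderman and George (2026) construct them for several shrinkage targets in dimension at least five. In our problem the prior $\pi_0$ is given and arbitrary, and the rule which must be shown to be minimax is defined only by an optimization. The division we find between $p=2$ and $p\ge3$ agrees with the analogy between $p$ Poisson and $2p$ normal means in Johnstone and MacGibbon (1992).

Section 2 constructs both rules and proves the main result, Theorem 2: for $p\ge3$ they coincide above an explicit value of ε. Section 3 shows that the moment condition there is the best possible, and that the restriction to $\mathcal D$ can forfeit almost all of the available gain. Section 4 shows that for $p=2$ the equivalence always fails, and measures the failure. We obtain bounds on the threshold, not its exact value, and we give no closed form for the rules.

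## 2. The two rules and their equivalence

Throughout, $\pi_0$ is any probability measure on $\Theta=(0,\infty)^p$. We assume that every point mass on $\Theta$ is a weak limit of members of $\mathcal L$. This holds if $\mathcal L$ contains all distributions, or all uniform distributions on compact sets; see also Remark 1. Risk functions are lower semicontinuous, so

$$\sup_{\pi\in\Gamma}r(\pi,\delta)=(1-\varepsilon)r(\pi_0,\delta)+\varepsilon\{p+\eta(\delta)\},\qquad\eta(\delta)=\sup_\theta R(\theta,\delta)-p.\tag{2.1}$$

For $x\in\mathbb Z_+^p$, let $z=\sum x_i$, let $P_\theta(x)$ be the probability of $x$, and put $\nabla_ih(x)=h(x+e_i)-h(x)$. For an array $h=(h_i(x))$ define

$$S[h]=\sum_x\sum_i(x_i+1)h_i(x).$$

Products inside $S$ are taken coordinatewise, and a function of $x$ alone is regarded as constant in $i$.

Call $\delta$ *regular* if $\delta_i(x)=0$ whenever $x_i=0$. Letting $\theta_i\to0$ shows that every rule of bounded risk is regular. We describe a regular rule by the array $g$ for which $\delta_i(x+e_i)=(x_i+1)(1+g_i(x))$. Since $\theta_iP_\theta(x)=(x_i+1)P_\theta(x+e_i)$,

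$$R(\theta,\delta)=\sum_i\Big\{\theta_ie^{-\theta_i}+\sum_xP_\theta(x)\frac{(\delta_i(x+e_i)-\theta_i)^2}{x_i+1}\Big\}.$$

This formula extends $R$ to $\bar\Theta=[0,\infty)^p$, with the same supremum. By Fatou's lemma, $R$ and $r$ are lower semicontinuous under pointwise convergence of $\delta$.

Let $\pi$ be a finite measure on $\bar\Theta$, with mass $|\pi|$ and marginal $m(x)=\int P_\theta(x)\,d\pi$. Termwise comparison of the series for $\delta$ and for $X$ gives

$$\Delta(\pi,\delta):=p|\pi|-r(\pi,\delta)=S[2g\nabla m-g^2m],\tag{2.2}$$

where the positive parts of the terms are summable. If $m>0$ everywhere, (2.2) has a unique maximizer $\delta^\pi$ among regular rules, given by $g=\nabla m/m$. The maximum is

$$J(\pi)=S[(\nabla m)^2/m]\ge0.$$

This is the Poisson version of the identity of Brown (1971); compare Johnstone (1984) and Johnstone and MacGibbon (1992).

If the $\theta_i$ are independent exponentials with rate $\lambda$, the marginal is $\nu_\kappa(x)=\kappa^p\rho^z$, where $\kappa=\lambda/(1+\lambda)$ and $\rho=1-\kappa$. Note that $S[\nu_\kappa]=p/\kappa$.

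**Lemma 1.** If $\eta(\delta)\le\eta<\infty$, then $\eta\ge0$, and for $K\ge1$,

$$\sum_{x:\,z\le K}\sum_i(x_i+1)g_i(x)^2\le C_pK^{p-1}(1+\eta K).$$

**Proof:** By (2.2),

$$-\eta\le S[\nu_\kappa(-2\kappa g-g^2)]\le2p\kappa-\tfrac12S[\nu_\kappa g^2].$$

Let $\kappa\to0$ for the first claim. For the second take $\kappa=1/(K+1)$, so that $\rho^K\ge e^{-1}$. ∎

**Lemma 2.** The marginal $m_0$ of $\pi_0$ satisfies $\log(1/m_0(x))\le C(z+1)\log(z+2)$, where $C$ depends only on $\pi_0$. If $\pi\ge\pi_0$ and $|\pi|\le A$, the array of $\delta^\pi$ satisfies $|g_i(x)|\le C'(z+1)^2$, where $C'$ depends only on $\pi_0$ and $A$.

**Proof:** Choose $b>1$ with $\pi_0([1/b,b]^p)\ge1/2$. Then $m_0(x)\ge e^{-pb}b^{-z}/(2\,z!)$. Next, $e^{\theta_i/2}P_\theta(x)\le2^{x_i}$, so Jensen's inequality gives

$$0<(x_i+1)(1+g_i(x))=E_\pi(\theta_i\mid x)\le2\log\{2^{x_i}A/m_0(x)\}.\qquad∎$$

Put $M=\varepsilon/(1-\varepsilon)$. We first confine the contamination to $\Theta_K=\{\theta\in\bar\Theta:\Lambda\le K\}$.

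**Lemma 3.** There are a measure $\mu_K$ on $\Theta_K$ with $|\mu_K|\le M$, and a number $\eta_K\ge0$, such that $\delta_K=\delta^{\pi_0+\mu_K}$ has risk at most $p+\eta_K$ on $\Theta_K$, with equality on the support of $\mu_K$. Moreover $\eta_K(M-|\mu_K|)=0$.

**Proof:** The measures on $\Theta_K$ of mass at most $M$ form a weakly compact set, on which $J(\pi_0+\mu)$ is lower semicontinuous. Let $\mu_K$ be a minimizer and $\mu'$ any other member. Let $\delta_t$ be the rule $\delta^\pi$ for $\pi=\pi_0+(1-t)\mu_K+t\mu'$. Then

$$J(\pi_0+\mu_K)\le J(\pi)\le J(\pi_0+\mu_K)+t\{\Delta(\mu',\delta_t)-\Delta(\mu_K,\delta_t)\}.$$

Divide by $t$ and let $t\downarrow0$. Lemma 2 justifies dominated convergence, so $\Delta(\mu_K,\delta_K)\le\Delta(\mu',\delta_K)$.

Lemma 2 also shows that $R(\cdot,\delta_K)$ is continuous. Let $\eta_K$ be the positive part of $\max_{\Theta_K}R(\cdot,\delta_K)-p$. Minimizing over $\mu'$, we obtain

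$$-\eta_KM\le-\eta_K|\mu_K|\le\Delta(\mu_K,\delta_K)\le-\eta_KM.$$

Equality holds throughout, which gives all the assertions. ∎

The next theorem is the saddle-point argument of Hodges and Lehmann, in the form needed here.

**Theorem 1.**

(a) There is a unique Γ-minimax rule $\delta_\varepsilon$ among all estimators. It equals $\delta^\pi$ for a measure $\pi=\pi_0+\mu$ with $\mu\ge0$. Writing $\eta_\varepsilon=\eta(\delta_\varepsilon)$, we have

$$|\mu|\le M,\qquad\eta_\varepsilon(M-|\mu|)=0,\qquad J(\pi)+M\eta_\varepsilon=\Delta(\pi_0,\delta_\varepsilon)\le p.\tag{2.3}$$

(b) There is a unique minimizer $\delta^*$ of $r(\pi_0,\delta)$ among all minimax estimators, and $\delta_\varepsilon\to\delta^*$ pointwise as $\varepsilon\to1$. Both $\delta_\varepsilon$ and $\delta^*$ are admissible.

(c) There is $\varepsilon^*\in[0,1]$ such that, for $0<\varepsilon<1$,

$$\delta_\varepsilon=\delta^*\iff\eta_\varepsilon=0\iff\varepsilon\ge\varepsilon^*.$$

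**Proof:** (a) By (2.1), we must maximize $\Psi_M(\delta)=\Delta(\pi_0,\delta)-M\eta(\delta)$ over rules of bounded risk. Lemma 3 gives $J(\pi_0+\mu_K)=\Delta(\pi_0,\delta_K)-M\eta_K$, whence $\eta_K\le p/M$.

Let $K\to\infty$ along a sequence on which $\eta_K\to\eta_\infty$ and $\mu_K\to\mu$ vaguely, and put $\pi=\pi_0+\mu$. Each function $\theta\mapsto P_\theta(x)$ vanishes at infinity, so the marginals converge and $\delta_K\to\delta^\pi$. Fatou's lemma gives $\eta(\delta^\pi)\le\eta_\infty$ and

$$J(\pi)\le\Delta(\pi_0,\delta^\pi)-M\eta_\infty\le\Psi_M(\delta^\pi).$$

On the other hand, every $\delta$ of bounded risk satisfies

$$\Psi_M(\delta)\le\Delta(\pi_0,\delta)-|\mu|\eta(\delta)\le\Delta(\pi,\delta)\le J(\pi),$$

and the last inequality is strict unless $\delta=\delta^\pi$. Thus $\delta^\pi$ is the unique maximizer. Equality for $\delta=\delta^\pi$ gives (2.3), and also $\eta_\infty=\eta_\varepsilon$.

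(b) Since $\eta_\varepsilon\le p/M$, each $\delta_\varepsilon(x)$ stays bounded as $\varepsilon\to1$, and every pointwise subsequential limit is minimax. For minimax $\delta$ we have $\Delta(\pi_0,\delta)=\Psi_M(\delta)\le\Delta(\pi_0,\delta_\varepsilon)$. Hence every such limit minimizes $r(\pi_0,\cdot)$ among minimax rules. The minimizer is unique because the loss is strictly convex and $m_0>0$. Admissibility of both rules follows from uniqueness.

(c) The first equivalence follows from (a) and (b). The set of $M>0$ for which $\delta^*$ maximizes $\Psi_M$ is closed in $(0,\infty)$. It contains every number larger than one of its members, because $\Psi_M(\delta^*)$ is constant in $M$ and every $\Psi_M(\delta)$ is nonincreasing. ∎

It remains to decide whether $\varepsilon^*<1$. By (2.3), it suffices to bound $|\mu|$ independently of $M$. Put $s=z+p-1$ and

$$u_0=\frac{\nabla m_0}{m_0}+\frac{p-1}{s},\qquad W=W(\pi_0)=S[s\,m_0u_0^2].\tag{2.4}$$

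Thus $W$ is a weighted Fisher information of the subjective marginal.

The following lemma is the main step. It uses both the value and the radial derivative of the risk at the points of contamination, and then completes a square as in the proof of Hardy's inequality.

**Lemma 4.** Suppose $W<\infty$. Let $\mu$ be the measure constructed in Theorem 1 and $n$ its marginal. Let $g$ be the array of $\delta_\varepsilon$, and $u=g+(p-1)/s$. Then

$$p(p-2)|\mu|+\eta_\varepsilon\int\Lambda\,d\mu+S\Big[(s+1)n\Big(g+\frac p{s+1}\Big)^2\Big]+2S\Big[s\,m_0\Big(u-\frac{u_0}2\Big)^2\Big]\le\frac W2.\tag{2.5}$$

**Proof:** Each term on the left is lower semicontinuous along the sequence used in Theorem 1. So it is enough to prove (2.5) for $\mu_K,\eta_K,\delta_K$, and we drop the subscript. Now $g$ grows polynomially and $n$ decreases faster than any power of $z$, which justifies the rearrangements below.

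Define

$$d(x)=\sum_i\{2x_ig_i(x-e_i)-(x_i+1)(2g_i(x)+g_i(x)^2)\}.$$

For rapidly decreasing $h$, summation by parts gives $\sum hd=S[2g\nabla h-g^2h]$. In particular, $D(\theta):=p-R(\theta,\delta)=E_\theta d(X)$.

Let $\theta$ lie in the support of $\mu$. By Lemma 3, $D(t\theta)\ge D(\theta)=-\eta$ for $0\le t\le1$. Therefore

$$E_\theta[(Z-\Lambda)d(X)]=\frac{d}{dt}D(t\theta)\Big|_{t=1}\le0.$$

It follows that $E_\theta[(Z+p-2)d(X)]\le-\eta(\Lambda+p-2)\le-\eta\Lambda$. Integrating against $\mu$,

$$A:=\sum_x(s-1)n(x)d(x)\le-\eta\int\Lambda\,d\mu.\tag{2.6}$$

We compute $A$ in a second way. Since $g(m_0+n)=\nabla m_0+\nabla n$, we have $\nabla n=gn+\zeta$, where $\zeta=m_0(u-u_0)$. In particular $\zeta$ is rapidly decreasing. Also $\nabla\{(s-1)n\}=s\nabla n+n$. Hence

$$A=S[(s+1)g^2n+2gn+2sg\zeta].$$

Let $B$ denote the third term of (2.5). Since $S[n/(s+1)]=|\mu|$, completing the square gives

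$$A=B-p^2|\mu|-2(p-1)S[gn]+2S[sg\zeta].$$

Now $S[\nabla n]=\sum_x\{z-(z+p)\}n(x)=-p|\mu|$, so $S[gn]=-p|\mu|-S[\zeta]$. Consequently

$$A=B+p(p-2)|\mu|+2S[s\,m_0u(u-u_0)].$$

Finally, $2u(u-u_0)=2(u-u_0/2)^2-u_0^2/2$. Substitution in (2.6) proves the lemma. ∎

**Lemma 5.** For every prior, $W\le p\bar\Lambda$, where $\bar\Lambda=\int\Lambda\,d\pi_0$. For independent exponentials with rate $\lambda$, $W=(p+1)/(1+\lambda)$. For every mixture of these over $\lambda$, $W\le p+1$.

**Proof:** We may write

$$W=\sum_x\sum_i(x_i+1)\frac{\{s\,m_0(x+e_i)-z\,m_0(x)\}^2}{s\,m_0(x)}.$$

By the Cauchy–Schwarz inequality, $W$ of a mixture is at most the average of $W$ over the components. It therefore suffices to treat point masses and exponentials. Inside expectations, $s$ stands for $Z+p-1$.

For the point mass at $\theta$,

$$W=E_\theta\Big[s\sum_i\frac{\theta_i^2}{X_i+1}-2Z\Lambda+Z^2+\frac{Z^2}s\Big].$$

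Here $E_\theta[s\theta_i/(X_i+1)]=E_\theta[(Z+p-2)1_{\{X_i\ge1\}}]\le\Lambda+p-2$, and $Z^2/s\le Z$. Thus

$$W\le\Lambda(\Lambda+p-2)-2\Lambda^2+\Lambda^2+2\Lambda=p\Lambda.$$

For the exponential prior, $W=E[(1+1/s)(\kappa s-p+1)^2]$. The variable $Z$ is negative binomial, with $Es=p/\kappa-1$, $\operatorname{Var}s=p\rho/\kappa^2$ and $E(1/s)=\kappa/(p-1)$. These give $W=(p\rho+\rho^2)+\kappa\rho=(p+1)\rho$. ∎

**Theorem 2.** Let $p\ge3$ and $W<\infty$. Then

$$\varepsilon^*\le\frac W{W+2p(p-2)}<1.\tag{2.7}$$

In particular, for every prior with $\bar\Lambda<\infty$, the Γ-minimax rule among all estimators is minimax, and equals the restricted-risk Bayes rule among all minimax estimators, whenever

$$\varepsilon\ge\frac{\bar\Lambda}{\bar\Lambda+2(p-2)}.\tag{2.8}$$

**Proof:** If $\varepsilon<\varepsilon^*$, then $\eta_\varepsilon>0$, and so $|\mu|=M$ by (2.3). Lemma 4 gives $M\le W/\{2p(p-2)\}$, which proves (2.7). The second assertion follows from Lemma 5 and Theorem 1(c). ∎

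**Example.** Condition (2.8) applies to all gamma priors, point priors and log-concave priors. For mixtures of exponentials no moment is needed, since Lemma 5 gives

$$\varepsilon^*\le\frac{p+1}{(p-1)(2p-1)}$$

for every mixing distribution. Table 1 lists the bound (2.7), rounded upward.

Table 1: Upper bounds on $\varepsilon^*$ for exponential priors

| | $p=3$ | 4 | 5 | 6 | 8 | 10 |
|---|---|---|---|---|---|---|
| any mixture | .400 | .239 | .167 | .128 | .086 | .065 |
| $\lambda=1$ | .250 | .136 | .091 | .068 | .045 | .034 |
| $\lambda=5$ | .100 | .050 | .033 | .024 | .016 | .012 |

**Remark 1.** DasGupta and Bose assume only that the uniform distributions $U_{a,b}$ on $\{a\le\Lambda\le b\}$ are weak limits from $\mathcal L$. This is enough for our results when $\pi_0$ has a density depending on $\Lambda$ alone.

To see this, note that a rule with $r(U_{a,b},\delta)<\infty$ is regular, since $1/\theta_i$ is not integrable at $0$. Form $\bar\delta$ by replacing $g_i(x)$ with its average over all $(x,i)$ having the same $z$, with weights $x_i+1$. A prior density depending only on $\Lambda$ has a marginal depending only on $z$. By (2.2), the averaging cannot increase the Bayes risk for such a prior, and it strictly reduces a finite Bayes risk unless $\delta=\bar\delta$. The risk of $\bar\delta$ depends only on $\Lambda$, so

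$$\sup_{q\in\mathcal L}r(q,\delta)\ge\sup_{a,b}r(U_{a,b},\bar\delta)=p+\eta(\bar\delta).$$

The Γ-risk of $\delta$ thus lies between the right sides of (2.1) for $\bar\delta$ and for $\delta$. Hence $\delta_\varepsilon$ is again its unique minimizer.

The last display also shows that $\sup_{\mathcal L}r(q,\delta)=p$ for every minimax $\delta$. For any $\pi_0$, this recovers their Theorem 1, with any class of minimax rules in place of $\mathcal D$.

**Remark 2.** The rules for conjugate priors in Theorems 3 and 7 of DasGupta and Bose have $\phi(z)=2(p-1)$ for large $z$. No such rule equals $\delta^\pi$ for a finite $\pi\ge\pi_0$. Otherwise $a_z=\int\Lambda^ze^{-\Lambda}d\pi$ would satisfy $a_{z+1}=(z-p+2)a_z$ for large $z$. Gamma distributions are determined by their moments, so $\Lambda$ would have density $c\Lambda^{1-p}$ on $(0,\infty)$, which has infinite mass. For $p\ge3$, therefore, $\delta^*$ has strictly smaller Bayes risk than those rules.

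## 3. Heavy-tailed and point priors

In this section $p\ge3$, and $c,C$ are positive constants depending only on $p$. To show that Theorem 2 is sharp, we place the prior on a sparse set. Minimaxity will force the contamination to fill the gaps. The first lemma is an instance of the random path method for electrical networks (see Lyons and Peres (2016)).

**Lemma 6.** Let $A_0\subset\dots\subset A_N$ be cubes in $\mathbb Z^3$, where $A_j$ has $2^j\ell$ points on a side. There is a random lattice path in $A_N$, from a uniform point of $A_0$ to a uniform point of $A_N$, with the following property. If $\gamma$ is a function on the edges of $A_N$ and $\mathcal E=\sum\gamma^2$, then

$$E\sum_{\rm path}|\gamma|\le C\sqrt{\mathcal E/\ell},\qquad E\sum_{\rm path}\gamma^2\le C\mathcal E/\ell^2.$$

**Proof:** Take independent uniform points $U_j\in A_j$. Join $U_{j-1}$ to $U_j$ by changing the three coordinates in order. A given edge is used at stage $j$ with probability at most $(2^{j-1}\ell)^{-2}$, since two independent uniform coordinates must take prescribed values. At most $3(2^j\ell)^3$ edges can be used at that stage. Sum over $j$, applying the Cauchy–Schwarz inequality at each stage for the first bound. ∎

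Let $k$ be a power of 2, and put $K=k^6$ and $\ell=k^3$. Define

$$I=\{K,\dots,2K-1\},\qquad I'=\{K+jk^5+l:\ 0\le j<k,\ 0\le l<\ell\}.$$

The set $T=(I')^3\times I^{p-3}$ has $K^{p-1}$ points. Let $\sigma_K$ be the uniform prior on $T$. On its support, $pK\le\Lambda\le2pK$.

**Lemma 7.** For all sufficiently large $k$ the following holds. If $w>0$, $\pi\ge w\sigma_K$ is finite, and $\delta^\pi$ is minimax, then $|\pi|\ge cwK$.

**Proof:** The set $T$ is a disjoint union of $p$-dimensional cubes of side $\ell=\sqrt K$. By Stirling's formula, $P_\theta(x)\ge c\ell^{-p}$ when $x$ and $\theta$ belong to the same cube. Thus the marginal $m$ of $\pi$ satisfies

$$m(x)\ge cwK^{1-p},\qquad x\in T.\tag{3.1}$$

Lemma 1 with $\eta=0$ gives $\sum_{x\in I^p}\sum_ig_i(x)^2\le CK^{p-2}$. Partition $I^p$ into $k^3K^{p-3}$ three-dimensional cubes of side $k^5$, on each of which the last $p-3$ coordinates are fixed. On at least half of them, the sum of $g^2$ is at most $CK/k^3=C\ell$.

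Fix such a cube $A$. Its lowest corner cube $A_0$ of side $\ell$ lies in $T$. Apply Lemma 6 with $A_N=A$, taking $\gamma=g_i(x)$ on the edge $(x,x+e_i)$. For large $k$, Markov's inequality shows that, with probability at least $1/2$, the path has both $\sum|g|\le C$ and $\max|g|\le1/2$.

On such a path, $|\nabla\log m|=|\log(1+g)|\le2|g|$. So $m$ at the end of the path is at least $e^{-2C}$ times $m$ at the start. By (3.1), the average of $m$ over $A$ is at least $cwK^{1-p}$. These cubes together contain at least $K^p/2$ points, and the lemma follows. ∎

**Theorem 3.** Let $p\ge3$.

(a) For every $t>0$ there is a finitely supported prior with $\bar\Lambda\le t$ and $1-\varepsilon^*\le C/t$. Hence, by (2.8), the infimum of $1-\varepsilon^*$ over priors with $\bar\Lambda\le t$ has exact order $1/(1+t)$.

(b) Let $\psi\ge0$ satisfy $\psi(t)/t\to0$ as $t\to\infty$. There is a prior with $\int\psi(\Lambda)\,d\pi_0<\infty$ for which $\delta_\varepsilon\ne\delta^*$ for every $\varepsilon<1$.

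**Proof:** If $\pi_0\ge w\sigma_K$ and $\delta_\varepsilon=\delta^*$, then Theorem 1(a) and Lemma 7 give

$$1/(1-\varepsilon)=1+M\ge cwK.\tag{3.2}$$

For (a), take $K$ large and $w=t/(4pK)$, and put the remaining mass at a point with $\Lambda=t/2$.

For (b), choose $K_j\ge4^j$ as in Lemma 7, so large that $\psi(\Lambda)\le4^{-j}K_j$ on the support of $\sigma_{K_j}$. Let $\pi_0=a\sum_{j\ge1}2^jK_j^{-1}\sigma_{K_j}$, where $a$ is the normalizing constant. Then $\int\psi(\Lambda)\,d\pi_0\le a$. But (3.2) would require $1/(1-\varepsilon)\ge ca2^j$ for every $j$. ∎

Lemma 6 also shows how much can be lost by staying in $\mathcal D$.

**Theorem 4.** Let $p\ge3$, and let $\pi_0$ be the point mass at $(t,\dots,t)$. Then $\Delta(\pi_0,\delta^*)\ge c$ for all $t\ge1$, whereas $\sup_{\delta\in\mathcal D}\Delta(\pi_0,\delta)\to0$ as $t\to\infty$.

**Proof:** For $\delta\in\mathcal D$, the array $g$ depends only on $z$, and $|g|\le2(p-1)/(z+p)$. By (2.2),

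$$\Delta(\pi_0,\delta)\le4(p-1)E|1-pt/(Z+p)|\to0.$$

By Theorem 2 and (2.3), there is a finite $\pi\ge\pi_0$ with

$$\Delta(\pi_0,\delta^*)=J(\pi)\ge S[(\nabla\sqrt m)^2].$$

On the cube of side $\ell=\lceil\sqrt t\rceil$ with lowest corner $(\lceil t\rceil,\dots,\lceil t\rceil)$ we have $m\ge c\ell^{-p}$. Fix the last $p-3$ coordinates and let $A_0$ be the resulting section. Apply Lemma 6 to $\gamma=\nabla\sqrt m$, with cubes sharing their lowest corner, and let $N\to\infty$. Since $m$ is summable, the average of $\sqrt m$ over $A_N$ tends to zero. Hence $\lim\mathcal E\ge c\ell^{1-p}$. There are $\ell^{p-3}$ sections, and $x_i+1\ge t$ on all the edges involved. Thus $J(\pi)\ge ct\ell^{-2}$, which is bounded away from zero. ∎

## 4. Maximum risk in two dimensions

Now let $p=2$. The coefficient $p(p-2)$ in (2.5) vanishes, and we shall see that $|\mu|$ is indeed unbounded as $\varepsilon\to1$.

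Let $\pi,\mu$ be as in Theorem 1, with marginals $m,n$, and let $g$ be the array of $\delta_\varepsilon$. In Lemmas 8–10, $\eta$ is any number in $(0,1/2]$ with $\eta\ge\eta_\varepsilon$. The positive constants $c,C$ now depend only on $\pi_0$.

Call the $z+1$ points with $x_1+x_2=z$ *level $z$*. For an array $h$, define the average

$$[h]_z=\frac1{(z+1)(z+2)}\sum_{x_1+x_2=z}\sum_i(x_i+1)h_i(x).$$

Put

$$\bar g(z)=[g]_z,\qquad v(z)=[g^2]_z,\qquad\beta(z)=[g-\log(1+g)]_z\ge0.$$

Let $y(z)$ be the average of $\log m$ over level $z$. The edges leaving a point of level $z$ have total weight $z+2$. Those entering a point of level $z+1$ have total weight $z+1$. Therefore

$$y(z+1)-y(z)=[\nabla\log m]_z=\bar g(z)-\beta(z).\tag{4.1}$$

**Lemma 8.** We have $\sum_xm(x)/(z+2)\le2$. Also, for $K=1,2,4,\dots$ and $B_K=\{z:K\le z+1<2K\}$,

$$\sum_{B_K}\sqrt{v(z)}\le C(1+\eta K),\qquad\sum_{B_K}\beta(z)\le C(1+\eta K)^2K^{-1/4}.\tag{4.2}$$

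**Proof:** For the rule with array $-1/(z+2)$, the function $d$ of Lemma 4 equals $2/(z+1)-1/(z+2)\ge1/(z+2)$. Hence $\sum m/(z+2)\le J(\pi)\le2$.

Lemma 1 gives $\sum_{B_K}v\le C(1+\eta K)/K$. The first bound in (4.2) follows by the Cauchy–Schwarz inequality.

For the second bound we must control the edges on which $1+g$ is near zero. Put $H(x)=\log\{2(z+2)/m(x)\}\ge0$. Let $H^*(z)$ and $\bar H(z)$ be its maximum and its average over level $z$. If $g_i(x)\ge-1/2$, then $g_i-\log(1+g_i)\le g_i^2$. Otherwise $g_i-\log(1+g_i)\le H(x+e_i)\le4g_i^2H(x+e_i)$. Thus

$$\beta(z)\le v(z)\{1+4H^*(z+1)\}.\tag{4.3}$$

By Lemma 2, $H^*(z)\le C(z+1)\log(z+2)$, so $\sum_{B_K}\beta\le C(1+\eta K)\log(2K)$. Summing (4.1), with $|\bar g|\le\sqrt v$, now gives

$$\bar H(z)\le C(1+\eta z)\log^2(z+2).\tag{4.4}$$

We use (4.4) to improve the bound on $H^*$. For $j\in\mathbb Z_+^2$ with $j_1+j_2=N$,

$$\frac{P_\theta(x+j)^2}{P_\theta(x)P_\theta(x+2j)}=\prod_i\prod_{l=1}^{j_i}\frac{x_i+j_i+l}{x_i+l}\le4^N.$$

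By the Cauchy–Schwarz inequality, $m(x+j)^2\le4^Nm(x)m(x+2j)$. It follows that

$$H(x)\le2H(x+j)+N\log4+2\log\{2(z+2N+2)\}.$$

Since $H\ge0$, the average of $H(x+j)$ over the $N+1$ choices of $j$ is at most $(z+N+1)\bar H(z+N)/(N+1)$. Taking $N=\lfloor\sqrt z\rfloor$ gives $H^*(z)\le C(1+\eta z)(z+1)^{3/4}$. Insert this in (4.3). ∎

Let $E_\kappa$ denote expectation under $\nu_\kappa$. Define

$$f(x)=(z+1)(z+2)m(x),\qquad F(\kappa)=E_\kappa f,\qquad G(\kappa)=\exp(E_\kappa\log f)\le F(\kappa).$$

For every $h\ge0$, the beta integral gives

$$\int_0^1E_\kappa[(Z+1)(Z+2)h(X)]\frac{d\kappa}\kappa=\sum_xh(x).\tag{4.5}$$

In particular, $|\pi|=\int_0^1F(\kappa)\,d\kappa/\kappa$. The next proof uses the differential inequality method of Hodges and Lehmann (1951) and Stein (1956).

**Lemma 9.** If $\eta\le\kappa_2\le\kappa_1\le1/2$, then $G(\kappa_1)\le CG(\kappa_2)$. Consequently $c\le G(\kappa)\le CG(\eta)$ on $[\eta,1/2]$.

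**Proof:** Let $E^t$ denote expectation when $Z$ is Poisson with mean $t$. The uniform prior on $\{\Lambda=t\}$ has marginal $e^{-t}t^z/(z+1)!$. Applying (2.2) to it gives

$$E^t[(Z+2)v(Z)+2(Z+2-t)\bar g(Z)]\le\eta.$$

Put $b(t)=E^t\bar g(Z)$, so that $tb'=E^t[(Z-t)\bar g(Z)]$. Since $E^t[1/(Z+2)]\le1/t$, the Cauchy–Schwarz inequality yields

$$tb^2+4b+2tb'\le\eta.$$

Set $\sigma=\sqrt{\eta t}$ and $w=-tb-2-\sigma$. The last inequality becomes

$$2tw'\ge w^2+2w(1+\sigma)+\sigma.$$

If $w$ were positive somewhere, it would remain positive and satisfy $(1/w)'\le-1/(2t)$ for all larger $t$. This is impossible, so $b(t)\ge-2/t-\sqrt{\eta/t}$.

Let $Y(t)=E^ty(Z)$. By (4.1), $Y'(t)=b(t)-E^t\beta(Z)$. By (4.2),

$$\int_0^tE^\tau\beta(Z)\,d\tau=E^t\sum_{z<Z}\beta(z)\le CE^t(1+\eta Z)^2\le C(1+\eta t)^2.$$

Thus, for $0<t_1\le t_2$,

$$Y(t_2)+2\log t_2\ge Y(t_1)+2\log t_1-C(1+\eta t_2)^2.\tag{4.6}$$

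Let $V$ have density $te^{-t}$, and put $\lambda_j=\kappa_j/(1-\kappa_j)\in[\kappa_j,2\kappa_j]$. Then $E_{\kappa_j}\log m=E\,Y(V/\lambda_j)$. Take $t_j=V/\lambda_j$ in (4.6), note that $\eta t_2\le V$, and average over $V$. This gives

$$E_{\kappa_2}\log m-2\log\kappa_2\ge E_{\kappa_1}\log m-2\log\kappa_1-C.$$

Finally, $E_\kappa[1/(Z+1)]=\kappa$ and $E_\kappa(Z+2)=2/\kappa$. By Jensen's inequality, $E_\kappa\log\{(Z+1)(Z+2)\}$ lies between $2\log(1/\kappa)$ and $2\log(2/\kappa)$. This proves the first claim. The second follows because $G(1/2)\ge c$ by Lemma 2. ∎

**Lemma 10.** Let

$$\xi(x)=(z+2)m(x)\sum_i(x_i+1)\Big(g_i(x)+\frac2{z+3}\Big)^2,\qquad\Xi(\kappa)=E_\kappa[(Z+1)(Z+2)\xi(X)].$$

Then $F(\kappa)\le CG(\kappa)+36\,\Xi(\kappa)$ for $\eta\le\kappa\le1/2$. If $W<\infty$, then $\sum_x\xi(x)\le C$.

**Proof:** The coordinates under $\nu_\kappa$ are independent geometric variables. The edge $(j,j+1)$ separates two independent such variables with probability $2(1-\rho^{j+1})\rho^{j+1}\le2(j+1)\kappa\rho^j$. Let $X'$ be an independent copy of $X$, and pass from $X$ to $X'$ one coordinate at a time. For any integrable $h$ and any median of $h(X)$, we obtain

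$$|E_\kappa h-\operatorname{med}h|\le E|h(X)-h(X')|\le2S[\nu_\kappa|\nabla h|].\tag{4.7}$$

First take $h=\log f$, for which $|\nabla h|\le2/(z+1)+|\log(1+g)|$. We have $[\,|\log(1+g)|\,]_z\le\sqrt{v(z)}+\beta(z)$. By (4.2) and $\eta\le\kappa$, the right side of (4.7) is at most

$$8+C\sum_{K=1,2,4,\dots}(\kappa K)^2(1+\kappa K)^2e^{-\kappa K}\le C.$$

Hence $\operatorname{med}f\le CG(\kappa)$.

Next take $h=f$, for which $\nabla f=(z+2)(z+3)m\{g+2/(z+3)\}$. The Cauchy–Schwarz inequality gives

$$\sum_i(x_i+1)|\nabla_if|\le3(z+1)(z+2)\sqrt{m\xi}.$$

Therefore $F\le CG+6\sqrt{F\,\Xi}\le CG+F/2+18\,\Xi$. Since $F$ is finite, the first claim follows.

For the second claim, split $\sum\xi$ according to $m=n+m_0$. By (2.5) and Lemma 8, the part due to $n$ is at most

$$2S\Big[(z+2)n\Big(g+\frac2{z+2}\Big)^2\Big]+8\sum_x\frac{n(x)}{(z+3)^2}\le W+16.$$

Also (2.5) gives $S[s\,m_0u^2]\le2S[s\,m_0(u-u_0/2)^2]+W/2\le W$. Here $z+2\le2s$ and $|g+2/(z+3)-u|\le1/(z+3)$. So the part due to $m_0$ is at most $4W+2$. ∎

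**Theorem 5.** Let $p=2$. For every prior $\pi_0$ there is $C<\infty$ such that

$$\sup_\theta R(\theta,\delta_\varepsilon)\ge2+e^{-C/(1-\varepsilon)},\qquad0<\varepsilon<1.$$

In particular $\varepsilon^*=1$. If $W<\infty$, as is the case when $\bar\Lambda<\infty$, there is also $c>0$ such that

$$\sup_\theta R(\theta,\delta_\varepsilon)\le2+e^{-c/(1-\varepsilon)},\qquad4/5\le\varepsilon<1.$$

**Proof:** For the lower bound we may assume $\eta_\varepsilon\le1/2$. For every positive $\eta\in[\eta_\varepsilon,1/2]$, (4.5) and Lemma 9 give

$$\frac1{1-\varepsilon}\ge|\pi|\ge\int_\eta^{1/2}G(\kappa)\frac{d\kappa}\kappa\ge c\log\frac1{2\eta}.$$

Letting $\eta\downarrow\eta_\varepsilon$ proves the first assertion.

For the upper bound take $\eta=\eta_\varepsilon$, now known to be positive. By (2.3), $\eta\le2/M\le1/2$ and $|\pi|=1/(1-\varepsilon)$. By (2.5),

$$\sum_x(z+2)n(x)=\int\Lambda\,d\mu+2M\le C/\eta.$$

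Split $F=F_0+F_1$ according to $m=m_0+n$. We have

$$(z+1)\rho^z\le\sum_{j\ge0}\rho^j=\kappa^{-1},\qquad\tfrac12(z+1)(z+2)\rho^z\le\sum_{j\ge0}(j+1)\rho^j=\kappa^{-2}.$$

These give $F_1(\kappa)\le C\kappa/\eta$ and $F_0\le2$. Hence $G(\eta)\le F(\eta)\le C$, and Lemma 9 shows that $G\le C$ on $[\eta,1/2]$.

We now estimate $|\pi|=\int_0^1F\,d\kappa/\kappa$ over three intervals.

- On $(0,\eta)$, $F_1$ contributes at most $C$, and $F_0$ at most $1$ by (4.5).
- On $[\eta,1/2]$, the contribution is at most $C\log(1/\eta)+C$, by Lemma 10 and (4.5).
- On $(1/2,1)$, $F$ is bounded because $m(x)\le2(z+2)$.

Since $\eta\le1/2$, we conclude that $1/(1-\varepsilon)\le C\log(1/\eta)$. ∎

**Remark 3.** A minimax rule which is Bayes for $\pi_0$ is Γ-minimax for every ε. Theorem 5 therefore implies that no proper Bayes rule is minimax when $p=2$. We claim no priority for this qualitative counterpart of Strawderman (1972); the theorem adds the rate. In two dimensions the Γ-minimax rule is never minimax, but when $W<\infty$ its excess risk vanishes exponentially fast as $\varepsilon\to1$.

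## References

Berger, J. (1982). Estimation in continuous exponential families: Bayesian estimation subject to risk restrictions and inadmissibility results. *Statistical Decision Theory and Related Topics III* **1**, 109–141, Academic Press, New York.

Bhagwat, P., Strawderman, W. E., and George, E. I. (2026). Proper Bayes minimax multiple shrinkage estimation. arXiv:2607.23717.

Bickel, P. J. (1983). Minimax estimation of the mean of a normal distribution subject to doing well at a point. *Recent Advances in Statistics*, 511–528, Academic Press, New York.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* **42**, 855–903.

Clevenson, M. L., and Zidek, J. V. (1975). Simultaneous estimation of the means of independent Poisson laws. *Jour. Amer. Statist. Assoc.* **70**, 698–705.

DasGupta, A., and Bose, A. (1987). Γ-minimax and restricted-risk Bayes estimation of multiple Poisson means under ε-contaminations of the subjective prior. *Technical Report* **#87-7**, Department of Statistics, Purdue University.

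Ghosh, M., and Parsian, A. (1981). Bayes minimax estimation of multiple Poisson parameters. *Jour. Mult. Anal.* **11**, 280–288.

Hodges, J. L., and Lehmann, E. L. (1951). Some applications of the Cramér–Rao inequality. *Proc. Second Berkeley Symp. Math. Statist. Probab.*, 13–22.

Hodges, J. L., and Lehmann, E. L. (1952). The use of previous experience in reaching statistical decisions. *Ann. Math. Statist.* **23**, 396–407.

Johnstone, I. M. (1984). Admissibility, difference equations and recurrence in estimating a Poisson mean. *Ann. Statist.* **12**, 1173–1198.

Johnstone, I. M., and MacGibbon, K. B. (1992). Minimax estimation of a constrained Poisson vector. *Ann. Statist.* **20**, 807–831.

Kempthorne, P. J. (1988). Controlling risks under different loss functions: the compromise decision problem. *Ann. Statist.* **16**, 1594–1608.

Koenker, R., and Gu, J. (2026). Robustifying empirical Bayes. arXiv:2603.00704.

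Lyons, R., and Peres, Y. (2016). *Probability on Trees and Networks*, Cambridge University Press.

Marazzi, A. (1985). On constrained minimization of the Bayes risk for the linear model. *Statistics and Decisions* **3**, 277–296.

Stein, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Symp. Math. Statist. Probab.* **1**, 197–206.

Stoltenberg, E. A., and Hjort, N. L. (2019). Multivariate estimation of Poisson parameters. arXiv:1904.09318.

Strawderman, W. E. (1972). On the existence of proper Bayes minimax estimators of the mean of a multivariate normal distribution. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.* **1**, 51–55.

Tsui, K. W., and Press, S. J. (1982). Simultaneous estimation of several Poisson parameters under k-normalized squared error loss. *Ann. Statist.* **10**, 93–100.
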